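# Adversarial PCA with a Relative Budget: The Exact Worst Case over All Groups of Components

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary adds outliers to a dataset, or reweights it, so that the energy in each direction grows by a factor of at most $\kappa$. How far can this tilt the span of a group of principal components whose eigenvalues differ from all the others by a factor of at least $\rho>\kappa$? We show that the supremum of the largest principal angle, over all dimensions, datasets and groups, is the solution $\varphi^\star<\pi/4$ of $T_\kappa(2\varphi^\star)=T_\rho(\pi/2)$, where $T_p$ is a normalized Jacobi elliptic sine. We give explicit outliers whose effect tends to $\varphi^\star$ as the dimension grows, and we prove that no estimator has a smaller worst-case error than PCA in this model. Neither a single outlier nor an attack on the leading components can reach $\varphi^\star$. The bound is a sharp relative Davis–Kahan theorem for arbitrarily interlaced spectra, and it extends to injective positive operators with comparable quadratic forms.**

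## I. INTRODUCTION

Principal Component Analysis (PCA) splits a dataset into uncorrelated components, and an analyst keeps those that matter. These need not be the leading ones: a strong component may be an artifact, and weak components of interest may lie among irrelevant ones. Their energies may also span many orders of magnitude. It is then natural to measure contamination relative to the data, one direction at a time.

Pimentel-Alarcón, Biswas and Solís-Lemus [1] found the single outlier of a given length that most tilts the leading subspace of exactly low-rank data. Their answer lives in a plane. They were after worst-case guarantees for PCA in general, and they also mention that data could be given adversarial importance. This raises the question of what an adversary can do with many outliers, or with control of the weights, against arbitrary components of arbitrary data.

One might expect the worst attack to remain planar, and to target the two closest components that lie on opposite sides of the analyst's choice. This is true for the leading components, but false in general. When kept and discarded components alternate, the adversary can couple all of them so that the small tilts reinforce one another. The problem then becomes a nonlinear optimization in unbounded dimension.

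Here we solve that problem. For a relative budget $\kappa$ and a relative eigenvalue gap $\rho>\kappa$, we find the exact worst-case angle over all datasets and groups, together with outliers that approach it. Both are given by elliptic functions. These appear because the budget confines a certain analytic function to an ellipse, while the gap forces the same function to oscillate.

### Organization of the paper

Section II gives the model and the results. Section III compares them with earlier work, Section IV evaluates them in examples, and Section V contains the proofs.

## II. MODEL AND MAIN RESULTS

Let $\mathbf X$ and $\mathbf Z$ be the clean and contaminated data matrices, with columns in $\mathbb R^d$. Put $\mathbf A=\mathbf X\mathbf X^\top$ and $\mathbf B=\mathbf Z\mathbf Z^\top$. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order.

**Definition 1** (Attack). *An attack has magnitude at most $\kappa>1$ if*

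$$\mathbf A\preceq\mathbf B\preceq\kappa\mathbf A. \tag{1}$$

This covers the following situations:

- **Outliers.** Any number of columns $\mathbf Y$ with $\|\mathbf A^{-1/2}\mathbf Y\|^2\le\kappa-1$ are inserted at unknown positions.
- **Weights.** Each datum receives an arbitrary weight in $[1,\kappa]$ in the covariance.
- **Sketches.** If $(1-\epsilon)\mathbf A\preceq\mathbf B\preceq(1+\epsilon)\mathbf A$, then (1) holds after rescaling $\mathbf B$, with $\kappa=(1+\epsilon)/(1-\epsilon)$.

We assume that $\mathbf A$ is positive definite. Low-rank data with outliers off their span are covered by the budget $0\preceq\mathbf B-\mathbf A\preceq(\kappa-1)(\mathbf A+\tau\mathbf I)$, with $\tau>0$. In that case we first add $\tau\mathbf I$ to both matrices, which changes no eigenvector.

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\mathbf A$. A *group* is any nonempty proper subset $\mathcal I$ of $\{1,\dots,d\}$. Let $X$ and $Z$ be the spans of the eigenvectors of $\mathbf A$ and $\mathbf B$ with indices in $\mathcal I$, and let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto them.

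**Definition 2** (Tilt and gap). *The tilt is the largest principal angle $\varphi=\arcsin\|\mathbf P-\mathbf Q\|$. Two sets of positive numbers are $\rho$-separated if $\max(a/a',a'/a)\ge\rho$ for all $a$ in one and $a'$ in the other. The gap of $\mathcal I$ is the largest $\rho$ for which $\{a_i:i\in\mathcal I\}$ and $\{a_j:j\notin\mathcal I\}$ are $\rho$-separated.*

The gap equals $a_i/a_{i+1}$ for some $i$. If $\kappa$ exceeds it, one outlier along the $(i+1)$th eigenvector moves that eigenvector into or out of the group, and $\varphi=\pi/2$. At equality the adversary can create a tie. We therefore **assume $1<\kappa<\rho$**. The $i$th eigenvalue of $\mathbf B$ lies in $[a_i,\kappa a_i]$, so $Z$ is then well defined.

For $p>1$, put $c=\pi/(2\log p)$ and

$$T_p(x):=\tanh(cx)\prod_{n\ge1}\tanh\big(c(n\pi-x)\big)\tanh\big(c(n\pi+x)\big). \tag{2}$$

This is a normalized Jacobi elliptic sine (Section V-A). For $0<x\le\pi/2$ it is strictly increasing in $x$ and strictly decreasing in $p$. Hence there is a unique $\varphi^\star\in(0,\pi/4)$, continuous in $(\kappa,\rho)$, such that

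$$\boxed{\,T_\kappa(2\varphi^\star)=T_\rho(\pi/2).\,} \tag{3}$$

To locate the worst outliers, let $k=T_\rho(\pi/2)^2$ and $\ell=T_\kappa(\pi/2)^2$, so that $0<k<\ell<1$. Define

$$\nu=\frac{(1+k)(1-\ell)}{2\sqrt{(\ell-k)(1-k\ell)}},\qquad 
\theta^\star(x)=\frac12\arctan\frac{\operatorname{Re}T_\rho\big(x+\frac i2\log\rho\big)}{\nu},$$

$$\xi_m=\frac1{2\pi}\int_0^{2\pi}\cos\big(\theta^\star(x)-mx\big)\,dx,\qquad m\in\mathbb Z.$$

**Theorem 1.** *Let $1<\kappa<\rho$.*

*(a) In every dimension, an attack of magnitude at most $\kappa$ tilts a group with gap at least $\rho$ by at most $\varphi^\star$.*

*(b) Let $d=2n$, $\mathbf X=\operatorname{diag}(\rho^{-m/2})_{m=1}^{2n}$ and $\mathcal I=\{2,4,\dots,2n\}$. The $n$ outliers with entries*

$$\mathbf Y_{mj}=\sqrt{\kappa-1}\;\rho^{-m/2}\,\xi_{m-2j},\qquad 1\le m\le 2n,\quad 1\le j\le n, \tag{4}$$

*form an attack of magnitude at most $\kappa$, and their tilt tends to $\varphi^\star$ as $n\to\infty$.*

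*(c) No estimator of $X$ from $\mathbf Z$ has worst-case error below $\varphi^\star$ over all the instances in (a). This holds even if the attacks only insert outliers, and the estimator knows $\kappa$, $\mathcal I$ and the eigenvalues of $\mathbf A$.*

Thus the worst outliers are, after whitening, shifted copies of one filter. At frequency $x$, that filter has amplitude $\cos\theta^\star(x)$ inside the group and $\sin\theta^\star(x)$ outside it. The single optimal angle of [1] becomes an angle for every frequency. Note that $\varphi^\star$ is a supremum over datasets, and a particular dataset may be less vulnerable.

Part (a) comes from an inequality that requires no gap within the spectrum of either matrix.

**Theorem 2.** *Let $1<\kappa<\rho$, and let $\mathbf A,\mathbf A'$ be positive definite with $\kappa^{-1}\mathbf A\preceq\mathbf A'\preceq\kappa\mathbf A$. Let $S,S'$ be $\rho$-separated sets. Suppose that the unit vector $\mathbf s$ is a combination of eigenvectors of $\mathbf A$ with eigenvalues in $S$, and the unit vector $\mathbf u$ is a combination of eigenvectors of $\mathbf A'$ with eigenvalues in $S'$. Then*

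$$|\mathbf s^\top\mathbf u|\le\sin2\varphi^\star.$$

*No smaller bound holds in all dimensions.*

For comparison, the next statement gives the planar value. Put $\beta_p=\sqrt p-1/\sqrt p$ and $\varphi^{\circ}=\frac12\arcsin(\beta_\kappa/\beta_\rho)$.

**Proposition 1.** *In Theorem 1(a), suppose that the attack is a single outlier, or that $\mathcal I=\{1,\dots,r\}$. Then $\varphi\le\varphi^\circ$. One outlier attains $\varphi^\circ$ whenever the gap equals $\rho$. Moreover, $\varphi^\circ<\varphi^\star$ for all $1<\kappa<\rho$.*

The bound also applies to covariance operators and to differential operators.

**Corollary 1.** *Let $1<\kappa<\rho$. Let $A,B$ be injective, nonnegative self-adjoint operators on a Hilbert space, possibly unbounded, whose quadratic forms have the same domain and satisfy (1). Suppose that the nonzero spectrum of $A$ is the union of two $\rho$-separated sets $S,S'$. Then the spectral projections of $A$ for $S$ and of $B$ for $[1,\kappa]\cdot S$ differ in norm by at most $\sin\varphi^\star$.*

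**Remark 1.** *Take $x=\pi\log\kappa/(2\log\rho)$. In (2), the first factors of $T_\kappa(x)$ and $T_\rho(\pi/2)$ agree, and all other factors are larger for $T_\kappa(x)$. Hence*

$$\varphi^\star<\frac\pi4\,\frac{\log\kappa}{\log\rho}. \tag{5}$$

**Remark 2.** *Euclidean budgets are a degenerate limit of this model. If $\|\mathbf Y\|^2\le\eta$ and the additive eigenvalue gap is $\gamma>\eta$, take $\kappa=1+\eta/\tau$ and let $\tau\to\infty$. Then (5) gives $\varphi\le\pi\eta/(4\gamma)$, while $\sin2\varphi^\circ\to\eta/\gamma$. For a unit outlier and rank-$r$ data with smallest nonzero singular value $\lambda_r>1$, the latter limit is $1/\lambda_r^2$. This is the angle found in [1].*

## III. RELATED WORK

**Adversarial PCA.** The closest work in aim is [1], which treats one outlier and the leading subspace. Li, Lai and Cui [2] find optimal modifications of the data matrix under an energy budget, also for the leading subspace.

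**Additive perturbations.** The theorems of Davis and Kahan [3] are sharp when one set of eigenvalues lies in an interval that avoids the other. For interlaced sets, the linearized problem costs an extra factor $\pi/2$, which is optimal [4, 5]. The nonlinear problem was posed by Kostrykin, Makarov and Motovilov [6]. For semidefinite perturbations, Seelmann [7] excludes a right angle up to $0.909\ldots$ times the gap. Since the logarithm preserves the semidefinite order, his result gives $\varphi<\pi/2$ in our model when $\kappa<\rho^{0.909}$. Taking logarithms cannot give the exact answer, however good the additive bound. It only sees $\log\kappa/\log\rho$, whereas for fixed $\kappa$ the angle $\varphi^\star$ decays like $\rho^{-1/2}$.

**Relative perturbations.** Condition (1) is a basic hypothesis of relative perturbation theory. See [8–11] for matrices, [12] for quadratic forms, and [13] for related statistical bounds. The bounds in [8–12] rest on linear identities, typically Sylvester equations. For groups in arbitrary position they control a Frobenius norm or lose a factor. The upper bounds in Proposition 1 use this standard method. We know of no earlier determination of the worst case under (1) for arbitrary groups.

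**Techniques.** Several of our tools are classical. Reflection in the perturbed subspace is due to Davis and Kahan [3], and we combine it with continuity as in [7]. The use of Fourier analysis for interlaced spectra goes back to [4]. Continuing $\mathbf A^{it}\mathbf A'^{-it}$ to a strip is familiar from complex interpolation and from Connes' cocycle. Lemma 2 is a relative of the inequalities of Bohr, Favard and Akhiezer [14]. Its proof combines the Sturm–Hurwitz theorem with a comparison against a Blaschke product, a method used by Fisher and Micchelli [15] and by Osipenko [16]. The new steps are the reduction of the matrix problem to functions with values in an ellipse, and the construction showing that this reduction loses nothing.

## IV. EXAMPLES

The following values are evaluated from the closed forms and rounded. No simulation is involved.

| $\kappa$ | $\rho$ | Planar value $\varphi^\circ$ | Worst case $\varphi^\star$ | Bound (5) |
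|---|---|---|---|---|
| 1.1 | 1.21 | 15.0° | 21.9° | 22.5° |
| 2 | 4 | 14.1° | 18.1° | 22.5° |
| 10 | 100 | 8.4° | 9.1° | 22.5° |
| 3 | 4 | 25.2° | 29.1° | 35.7° |
| 2 | 100 | 2.0° | 2.6° | 6.8° |

For instance, suppose that an adversary may count each datum up to twice, and the gap is $4$. The leading subspace can then move by about $14.1°$, and a general group by about $18.1°$.

Weights alone are as harmful as outliers in the worst case. Indeed, if $\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2}=\mathbf V\operatorname{diag}(w)\mathbf V^\top$ with $\mathbf V$ orthogonal, then $\mathbf B$ arises by giving weights $w$ to the columns of $\mathbf A^{1/2}\mathbf V$.

For weak attacks, fix $\rho$ and let $\kappa\to1$. All factors of $T_\kappa(2\varphi^\star)$ except the first tend to one, so

$$\varphi^\star\sim\frac{\log\kappa}{\pi}\operatorname{artanh}\sqrt k,
\qquad
\frac{\varphi^\star}{\varphi^\circ}\to\frac2\pi\,\beta_\rho\operatorname{artanh}\sqrt k.$$

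The last expression tends to $\pi/2$ as $\rho\to1$, which is the constant of [4, 5]. Since $\sqrt k\sim2\rho^{-1/2}$ as $\rho\to\infty$, it tends to $4/\pi$ at the other extreme. So interlacing helps a weak adversary even when the components are very well separated.

For strong attacks, let $\kappa\to\rho$. Then $\nu\to\infty$ and $\theta^\star\to0$. Each outlier in (4) nearly aligns with one component and lifts it almost to its neighbor, and $\varphi^\star\to\pi/4$.

## V. PROOF

We first prove the upper bounds, then show that the outliers (4) match them, and finally prove the remaining statements. Throughout, $\delta=\log\rho$ and $\Omega=\{x\in\mathbb C:|\operatorname{Im}x|\le\delta/2\}$.

### A. Classical facts

Let $k_p$ be the modulus and $K,K'$ the quarter periods associated with the nome $e^{-\pi K'/K}=p^{-2}$. Then

$$T_p(x)=\sqrt{k_p}\,\operatorname{sn}(2Kx/\pi,k_p).$$

To see this, note that both sides are analytic on $|\operatorname{Im}x|\le\frac12\log p$ and change sign under $x\mapsto x+\pi$. Their only zeros there are simple ones at $\pi\mathbb Z$, and both are positive on $(0,\pi)$. Both have modulus one on the boundary; for the right side this follows from $\operatorname{sn}(u+iK')=1/(k_p\operatorname{sn}u)$. By the maximum principle their ratio is one.

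In particular, $T_p$ is odd, real on $\mathbb R$, and increases on $[0,\pi/2]$ to $\sqrt{k_p}$. The identity $\operatorname{sn}(u+K)=\operatorname{cn}u/\operatorname{dn}u$ [17, Ch. 22] gives

$$T_\rho(x+\pi/2)^2=\frac{k-T_\rho(x)^2}{1-kT_\rho(x)^2}. \tag{6}$$

Consider the filled ellipse

$$\mathcal E=\big\{\tfrac12(\zeta+\zeta^{-1}):\kappa^{-1/2}\le|\zeta|\le\kappa^{1/2}\big\}
=\big\{\sin x:|\operatorname{Im}x|\le\tfrac12\log\kappa\big\}.$$

Schwarz's formula [18, Ch. VI] states that $G(\sin x)=T_\kappa(x)$ defines a homeomorphism $G$ from $\mathcal E$ onto the closed unit disk, conformal in the interior. The map $G$ is odd and commutes with conjugation. Define

$$h(x)=G^{-1}\big(T_\rho(x+\pi/2)\big),\qquad x\in\Omega.$$

This function is even, satisfies $h(x+\pi)=-h(x)$, and maps $\partial\Omega$ into $\partial\mathcal E$. On $\mathbb R$ it is real, and (3) gives $|h|\le h(0)=\sin2\varphi^\star$.

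### B. The bound in Theorem 2

First suppose that all eigenvalues of $\mathbf A$ and $\mathbf A'$ are integer powers of $\rho^{1/N}$, for some positive integer $N$. Decompose $\mathbf s=\sum_a\mathbf s_a$ and $\mathbf u=\sum_{a'}\mathbf u_{a'}$ into eigenvectors of $\mathbf A$ and $\mathbf A'$, respectively, and put

$$f(x)=\sum_{a,a'}\mathbf s_a^\top\mathbf u_{a'}\,\cos\big(x\log_\rho(a/a')\big).$$

Then $f(0)=\mathbf s^\top\mathbf u$. By separation, all frequencies of $f$ have the form $j/N$ with integer $|j|\ge N$.

**Lemma 1.** *The function $f$ maps $\Omega$ into $\mathcal E$.*

*Proof.* Let $\mathbf M=\mathbf A^{1/2}\mathbf A'^{-1/2}$, with singular value decomposition $\sum_l m_l\mathbf p_l\mathbf q_l^\top$. The hypothesis gives $m_l\in[\kappa^{-1/2},\kappa^{1/2}]$. Also

$$\mathbf A^{-1/2}\mathbf A'^{1/2}=\mathbf M^{-\top}=\sum_l m_l^{-1}\mathbf p_l\mathbf q_l^\top .$$

For real $t$, it follows that

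$$2f\big(\delta(t-\tfrac i2)\big)
=\mathbf s^\top\mathbf A^{it}\mathbf M\mathbf A'^{-it}\mathbf u+\mathbf s^\top\mathbf A^{-it}\mathbf M^{-\top}\mathbf A'^{it}\mathbf u
=\sum_l\big(m_l\gamma_l+m_l^{-1}\bar\gamma_l\big),$$

where $\gamma_l=(\mathbf s^\top\mathbf A^{it}\mathbf p_l)(\mathbf q_l^\top\mathbf A'^{-it}\mathbf u)$. Imaginary powers are unitary, so $\sum_l|\gamma_l|\le1$ by Cauchy–Schwarz.

Omit the terms with $\gamma_l=0$ and put $\zeta_l=m_l\gamma_l/|\gamma_l|$. This value of $f$ then equals $\sum_l|\gamma_l|\,\frac12(\zeta_l+\zeta_l^{-1})$. It belongs to $\mathcal E$, because $\mathcal E$ is convex and contains $0$. Conjugation handles the other boundary line. The maximum principle for the periodic harmonic functions $\operatorname{Re}(e^{i\alpha}f)$, $\alpha\in\mathbb R$, handles the interior. $\square$

**Lemma 2.** *If a real trigonometric polynomial $f$ with frequencies in $\{j/N:j\in\mathbb Z,\ |j|\ge N\}$ maps $\Omega$ into $\mathcal E$, then $f\le h(0)$ on $\mathbb R$.*

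*Proof.* Suppose that $f$ has a maximum $f(x_0)>h(0)$. Put $\epsilon=h(0)/f(x_0)\in(0,1)$ and

$$F(x)=h(x-x_0)-\epsilon f(x),\qquad 
\Phi(x)=T_\rho(x-x_0+\pi/2)-G(\epsilon f(x)).$$

Both functions have period $2\pi N$. They have the same zeros in $\Omega$, since $G$ is injective.

On $\partial\Omega$, the first term of $\Phi$ has modulus one and the second has modulus less than one. Apply Rouché's theorem on the annulus with coordinate $e^{ix/N}$. It shows that $\Phi$ has exactly $2N$ zeros per period, counted with multiplicity. The zero at $x_0$ is multiple, because both terms have zero derivative there. Hence $F$ has fewer than $2N$ distinct real zeros per period.

Let $x_1,\dots,x_{2m}$ be the sign changes of $F$ in one period, so that $0\le m<N$. The function

$$w(x)=\prod_{l=1}^{2m}\sin\frac{x-x_l}{2N}$$

has the same sign changes, and therefore $\int_0^{2\pi N}Fw\ne0$. However, $w$ only has frequencies $j/N$ with $|j|<N$. These are absent from $f$. They are also absent from $h$, whose frequencies are odd integers. So the integral vanishes, a contradiction. $\square$

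Applying Lemma 2 to $\pm f$ gives $|\mathbf s^\top\mathbf u|\le\sin2\varphi^\star$.

For general matrices, replace each eigenvalue $a$ by $\rho^{\lfloor N\log_\rho a\rfloor/N}$ and keep the eigenvectors. This preserves $\rho$-separation and replaces $\kappa$ by at most $\kappa\rho^{1/N}$. Let $N\to\infty$ and use the continuity of $\varphi^\star$. Sharpness is proved in Part E. $\square$

### C. Theorem 1(a)

Let $\mathbf R=2\mathbf Q-\mathbf I$ and $\mathbf A'=\mathbf R\mathbf A\mathbf R$. Since $\mathbf R\mathbf B\mathbf R=\mathbf B$, condition (1) also holds with $\mathbf A'$ in place of $\mathbf A$. Therefore

$$\kappa^{-1}\mathbf A\preceq\mathbf A'\preceq\kappa\mathbf A. \tag{7}$$

Write $\mathbf P^\perp=\mathbf I-\mathbf P$. Theorem 2, applied to $\mathbf s\in X^\perp$ and $\mathbf u\in\mathbf RX$, gives $\|\mathbf P^\perp\mathbf R\mathbf P\|\le\sin2\varphi^\star$.

Next, $\sin\varphi=\max(\|\mathbf Q^\perp\mathbf P\|,\|\mathbf Q\mathbf P^\perp\|)$. Complementing both projections does not change $\|\mathbf P^\perp\mathbf R\mathbf P\|$, so we may assume that the first term is the maximum. Then $\sin^2\varphi$ lies in the spectrum of $\mathbf H=\mathbf P\mathbf Q^\perp\mathbf P$. Since $(\mathbf P^\perp\mathbf R\mathbf P)^\top(\mathbf P^\perp\mathbf R\mathbf P)=4(\mathbf H-\mathbf H^2)$, we obtain

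$$\sin2\varphi\le\|\mathbf P^\perp\mathbf R\mathbf P\|\le\sin2\varphi^\star<1. \tag{8}$$

Apply (8) along $\mathbf B_t=\mathbf A+t(\mathbf B-\mathbf A)$, $0\le t\le1$. The two groups of eigenvalues stay separated, so the tilt is continuous in $t$. It starts at zero and cannot enter $(\varphi^\star,\pi/2-\varphi^\star)$. Hence $\varphi\le\varphi^\star$. $\square$

### D. Theorem 1(b)

We construct a reflection on $\ell^2(\mathbb Z)$ that realizes the function $h$. We then show that it commutes with the contaminated covariance, and pass to finite dimensions.

**Step 1: completing $h$ to a unit vector.** Write $T=T_\rho$ and $\mu=\sqrt{(\ell-k)/(1-k\ell)}\in(0,1)$. Then $2\nu=\mu^{-1}-\mu$, so

$$(1+T^2)^2+4\nu^2T^2=(T^2+\mu^2)(T^2+\mu^{-2}).$$

The map $G$ is injective and $G(\pm1)=\pm\sqrt\ell$. Hence

$$J(\zeta)=\frac{1-G^{-1}(\zeta)^2}{\ell-\zeta^2}$$

is continuous and has no zeros on the closed unit disk, and is analytic inside. For $\zeta=T(x+\pi/2)$, identity (6) gives $\ell-\zeta^2=(1-k\ell)(T^2+\mu^2)/(1-kT^2)$, where $T=T(x)$. Consequently

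$$\frac{1-h^2}{(1+T^2)^2+4\nu^2T^2}=\frac{(1-k\ell)\,J(\zeta)}{(1-kT^2)(T^2+\mu^{-2})}.$$

Since $|T|\le1$ on $\Omega$, the right side has no zeros or poles there. It is $\pi$-periodic and positive on $\mathbb R$. Let $D$ be its continuous square root on $\Omega$ that is positive on $\mathbb R$, and set

$$b=(1+T^2)D,\qquad g=2\nu TD.$$

The functions $b,g,h$ are continuous on $\Omega$, analytic inside and real on $\mathbb R$, and they satisfy $b^2+g^2+h^2=1$. The function $b$ is $\pi$-periodic, while $g$ and $h$ change sign under $x\mapsto x+\pi$.

**Step 2: the reflection on the boundary.** Let

$$\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\sigma_2=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\quad
\sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

Put $R(x)=\varepsilon h\sigma_1-g\sigma_2+b\sigma_3$, with a sign $\varepsilon$ chosen below. For real $x$, this matrix is Hermitian and its square is $I$.

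Now evaluate at $x-i\delta/2$ with $x$ real, and abbreviate $\theta=\theta^\star(x)$. There $|T|=1$, so $1+T^2=2T\operatorname{Re}T$ and $(b,g)=2TD\,(\operatorname{Re}T,\nu)$. The real part of $T$ is the same at $x\pm i\delta/2$. By the definition of $\theta^\star$,

$$(b,g)=\Delta\,(\sin2\theta,\cos2\theta),$$

where $\Delta$ is continuous and $\Delta^2=1-h^2$. Since $h\in\partial\mathcal E$ and $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$, we have

$$|h|^2+|\Delta|^2=\cosh\log\kappa,$$

$$\big(2\operatorname{Im}(h\bar\Delta)\big)^2=(|h|^2+|\Delta|^2)^2-|h^2+\Delta^2|^2=\sinh^2\log\kappa.$$

By continuity, one choice of $\varepsilon$ gives $2\varepsilon\operatorname{Im}(h\bar\Delta)=\sinh\log\kappa$ for all $x$. Put $M(x)=R(x-i\delta/2)$. Using anticommutation and the relations $i\sigma_1\sigma_3=\sigma_2$ and $i\sigma_1\sigma_2=-\sigma_3$, we find

$$MM^*=(\cosh\log\kappa)I+(\sinh\log\kappa)(\sin2\theta\,\sigma_2+\cos2\theta\,\sigma_3)
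=\kappa\Pi+\kappa^{-1}(I-\Pi), \tag{9}$$

where $\Pi(x)$ is the projection onto $(\cos\theta,\ i\sin\theta)^\top$.

**Step 3: the infinite dataset.** Identify $\ell^2(\mathbb Z)$ with the square-integrable $2\pi$-periodic functions through $\mathbf e_m\leftrightarrow e^{imx}$. Split each function into the pair formed by its even and its odd frequencies, and let $P$ project onto the even ones. A matrix function acts on such pairs by multiplication if its diagonal entries are $\pi$-periodic and its other entries change sign under $x\mapsto x+\pi$.

The function $\theta^\star$ is odd and $\theta^\star(x+\pi)=-\theta^\star(x)$. Thus $R$, $M$ and $\Pi$ all define bounded operators, and $R$ is a self-adjoint unitary. The lower left entry of $R(x)$ is $\varepsilon h-ig$, so

$$\|P^\perp RP\|=\max_{x\in\mathbb R}\sqrt{h^2+g^2}\ge\sin2\varphi^\star. \tag{10}$$

The range of $\Pi$ has the orthonormal basis $\eta_j=e^{i\theta^\star(x)}e^{2ijx}$, $j\in\mathbb Z$. Because $\theta^\star$ is odd, the $m$th coordinate of $\eta_j$ is $\xi_{m-2j}$.

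Let $A\mathbf e_m=\rho^{-m}\mathbf e_m$. Let $B$ be the injective self-adjoint operator associated with the closed form

$$q(v)=\|A^{1/2}v\|^2+(\kappa-1)\|\Pi A^{1/2}v\|^2,\qquad v\in\operatorname{Dom}A^{1/2}.$$

We have $M(x)^*=R(x+i\delta/2)$, and this shift multiplies the $j$th Fourier coefficient of $R$ by $\rho^{-j/2}$. Hence $A^{1/2}Rv=M^*A^{1/2}v$ for finitely supported $v$. By closure, $R$ preserves $\operatorname{Dom}A^{1/2}$ and the identity holds there. Equation (9) now gives

$$q(v)=\frac{\kappa}{\kappa+1}\Big(\|A^{1/2}v\|^2+\|A^{1/2}Rv\|^2\Big).$$

Thus $q(Rv)=q(v)$, and so $R$ commutes with every bounded Borel function of $B$.

**Step 4: finite dimensions.** Shift the indices $1,\dots,2n$ down by $2\lfloor n/2\rfloor$. This only rescales the data in (4), and the resulting windows $W_n$ exhaust $\mathbb Z$. Let $E_n$ project onto the coordinates in $W_n$, and put

$$\Pi_n=E_n\Big(\sum_{2j\in W_n}\eta_j\eta_j^*\Big)E_n.$$

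Then $0\preceq\Pi_n\preceq I$, which shows that (4) has magnitude at most $\kappa$. Also $\Pi_n\to\Pi$ strongly. Define $B_n$ like $B$, with $\Pi_n$ in place of $\Pi$. It equals the contaminated matrix of part (b) on $W_n$, and it equals $A$ elsewhere.

With the bounded operators $L=(A+I)^{-1/2}$ and $V=A^{1/2}L$,

$$(B_n+I)^{-1}=L\big(I+(\kappa-1)V\Pi_nV\big)^{-1}L\longrightarrow(B+I)^{-1}$$

strongly. Hence $\psi(B_n)\to\psi(B)$ strongly for every continuous $\psi$ with compact support in $(0,\infty)$.

The intervals $[\rho^{-m},\kappa\rho^{-m}]$ are disjoint. Choose a continuous $\chi:(0,\infty)\to[0,1]$ that equals $1$ on those with $m$ even and $0$ on those with $m$ odd. Then $Q_n=\chi(B_n)$ is a projection, and $\|P-Q_n\|=\sin\varphi_n$, where $\varphi_n$ is the tilt caused by (4).

Put $Q=\chi(B)$. For $\psi$ as above,

$$(Q_n-Q)\psi(B)=Q_n\big(\psi(B)-\psi(B_n)\big)+(\chi\psi)(B_n)-(\chi\psi)(B)\longrightarrow0$$

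strongly. The vectors $\psi(B)v$ are dense because $B$ is injective, so $Q_n\to Q$ strongly. Therefore $Q$ is a projection that commutes with $R$. It satisfies $\|P-Q\|\le\sin\varphi_\infty$, where $\varphi_\infty=\liminf\varphi_n\le\varphi^\star<\pi/4$.

Take unit vectors $u\in\operatorname{Ran}P$ and $s\in\operatorname{Ran}P^\perp$. Write $\|Q^\perp u\|=\sin\alpha$ and $\|Qs\|=\sin\alpha'$, with $\alpha,\alpha'\in[0,\varphi_\infty]$. Since $R$ commutes with $Q$,

$$|\langle s,Ru\rangle|\le\|Qs\|\,\|Qu\|+\|Q^\perp s\|\,\|Q^\perp u\|=\sin(\alpha+\alpha')\le\sin2\varphi_\infty.$$

By (10), $\varphi_\infty\ge\varphi^\star$. Together with part (a), this gives $\varphi_n\to\varphi^\star$. $\square$

### E. Theorem 1(c) and the sharpness of Theorem 2

Take the $n$th instance of part (b), and form $\mathbf R$ and $\mathbf A'$ as in Part C. They satisfy (7), and (8) gives $\|\mathbf P^\perp\mathbf R\mathbf P\|\ge\sin2\varphi_n\to\sin2\varphi^\star$. So Theorem 2 is sharp.

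By (7), there are real matrices $\mathbf X_0,\mathbf Y_1,\mathbf Y_2$ with

$$\mathbf X_0\mathbf X_0^\top=\frac{\mathbf A+\mathbf A'}{\kappa+1},\qquad
\mathbf Y_1\mathbf Y_1^\top=\frac{\kappa\mathbf A'-\mathbf A}{\kappa+1},\qquad
\mathbf Y_2\mathbf Y_2^\top=\frac{\kappa\mathbf A-\mathbf A'}{\kappa+1}.$$

Let $\mathbf Z=[\mathbf X_0\ \mathbf Y_1\ \mathbf Y_2]$. If the outliers are $\mathbf Y_1$, the clean covariance is $\mathbf A$. If they are $\mathbf Y_2$, it is $\mathbf A'$. Both attacks have magnitude at most $\kappa$, by (7) and the identity $\mathbf Z\mathbf Z^\top=\frac\kappa{\kappa+1}(\mathbf A+\mathbf A')$.

The two clean covariances have the same eigenvalues, but their subspaces $X$ and $\mathbf RX$ are at angle at least $2\varphi_n$. The largest principal angle satisfies the triangle inequality [19]. Hence any estimate errs by at least $\varphi_n$ in one of the two cases, and the same holds in expectation for a randomized estimate. Let $n\to\infty$. $\square$

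### F. Proposition 1

Use an eigenbasis of $\mathbf A$, and take $\mathbf R,\mathbf A'$ as in Part C. Put $\mathbf M=\mathbf A^{1/2}\mathbf R\mathbf A^{-1/2}$ and $\mathbf C=\mathbf M-\mathbf M^{-\top}$. If $m_l$ are the singular values of $\mathbf M$, those of $\mathbf C$ are $|m_l-m_l^{-1}|$. By (7) these are at most $\beta_\kappa$. The entries of $\mathbf C$ are

$$\mathbf C_{ij}=\Big(\sqrt{a_i/a_j}-\sqrt{a_j/a_i}\Big)\mathbf R_{ij}.$$

Let the subscripts $1$ and $2$ denote the blocks of $\mathcal I$ and its complement.

For one outlier $\mathbf y$, the matrix $\mathbf A'-\mathbf A=\mathbf y\mathbf y^\top-\mathbf R\mathbf y\mathbf y^\top\mathbf R$ has rank at most two. So at most two of the $m_l$ differ from $1$, and

$$2\beta_\rho^2\|\mathbf R_{12}\|_F^2\le\|\mathbf C\|_F^2\le2\beta_\kappa^2.$$

For a leading group and any attack,

$$\beta_\kappa\ge\big\|\mathbf A_1^{1/2}\mathbf R_{12}\mathbf A_2^{-1/2}\big\|-\big\|\mathbf A_1^{-1/2}\mathbf R_{12}\mathbf A_2^{1/2}\big\|\ge\beta_\rho\|\mathbf R_{12}\|.$$

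In both cases, (8) and $\varphi<\pi/4$ give $\varphi\le\varphi^\circ$.

For equality, work in the plane of two eigenvectors that realize the gap, and leave the rest unchanged. Let $\mathbf R$ be a reflection of this plane with off-diagonal entries $\sin2\varphi^\circ$. Then $\|\mathbf C\|=\beta_\kappa$ and $|\det\mathbf M|=1$, so $\mathbf M$ has singular values $\kappa^{\pm1/2}$. Set $\mathbf B=\frac\kappa{\kappa+1}(\mathbf A+\mathbf R\mathbf A\mathbf R)$. The matrix $\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2}$ has eigenvalues $\kappa$ and $1$, so this attack is one outlier of magnitude $\kappa$. Since $\mathbf B$ commutes with $\mathbf R$, the tilt is $\varphi^\circ$ or $\pi/2-\varphi^\circ$. Theorem 1(a) excludes the latter and gives $\varphi^\circ\le\varphi^\star$.

Finally, suppose that $\varphi^\circ=\varphi^\star$, and let $f(x)=(\beta_\kappa/\beta_\rho)\cos x$. The image $f(\Omega)$ is a filled ellipse with the same minor axis as $\mathcal E$ and a shorter major axis. Thus $T_\rho(x+\pi/2)-G(f(x))$ is defined on $\Omega$ and is nonzero at $i\delta/2$. It has multiple zeros at $0$ and $\pi$, so it has at least four zeros per period $2\pi$. By Hurwitz's theorem, this persists when $f$ is replaced by $\epsilon f$ with $\epsilon<1$ close to $1$. Rouché's theorem allows only two. Hence $\varphi^\circ<\varphi^\star$. $\square$

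### G. Corollary 1

A complex Hilbert space can be regarded as a real one, so we consider the real case.

First, Theorem 2 extends to injective nonnegative operators with comparable forms. By density, assume that $\mathbf s$ and $\mathbf u$ have compact spectral supports in $(0,\infty)$. After the rounding in Part B, both are finite sums of eigenvectors. Restrict the two forms to the span of all these eigenvectors. This preserves the eigenvector relations and the comparison between the forms, so the matrix case applies.

Let $B_t$ be the operator of the form $(1-t)A+tB$, $0\le t\le 1$. It is within a factor $\sqrt\kappa$ of $\sqrt\kappa A$. A positive number outside $[1,\kappa]\cdot(S\cup S')$ has a neighborhood separated from the nonzero spectrum of $\sqrt\kappa A$ by a ratio greater than $\sqrt\kappa$. Theorem 2 with $\mathbf s=\mathbf u$ shows that the spectral subspace of $B_t$ for this neighborhood contains no unit vector. So the nonzero spectrum of $B_t$ lies in the union of $[1,\kappa]\cdot S$ and $[1,\kappa]\cdot S'$, which are $(\rho/\kappa)$-separated.

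Let $Q_t$ be the spectral projection of $B_t$ for the first of these sets. The forms of $B_t$ and $B_{t'}$ are within a factor $1+(\kappa-1)|t-t'|$ of each other. By Theorem 2 and (5), both $\|Q_t^\perp Q_{t'}\|$ and $\|Q_tQ_{t'}^\perp\|$ tend to zero as $t'\to t$. Hence $Q_t$ is continuous in norm, and the argument of Part C applies without change. $\square$
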